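# UNIFORM STABILITY AND PARTICLE CONTROL FOR RESIDUAL AND STRATIFIED BRANCHING FILTERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In Kouritzin's branching particle filters, started from $N$ particles, a particle branches when its weight relative to the average leaves a window $(a,b)$. The existing stability theorem needs a bounded sensor function and has constants that depend on the model and the time horizon. Let $0<a\le1\le b<\infty$. For every model with positive likelihoods and every observation path, we show that the number of particles stays between $(1-\epsilon)N/b$ and $(1+\epsilon)N/a$ for $n$ steps with probability at least $1-2ne^{-\epsilon^2N/3}$. When $a<1<b$, the factors $1/b$ and $1/a$ are optimal. For stratified branching with a fixed window we obtain bounds with no exceptional event: the population never dies out, always has fewer than $\max(2,1/a)N$ particles and, if $a<1$, always exceeds a fixed multiple of $N-1$. Finally, for a fixed window with $a<1<b$, a uniformly mixing signal and sufficiently weak individual observations, we determine the population size and weight distribution to any prescribed accuracy, with an exponential bound uniform in time. In this regime the limiting population remains at $N$ exactly when $ab=1$.

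*2020 Mathematics Subject Classification.* Primary 60G35; Secondary 65C35, 60J80, 60F10.

*Key words and phrases.* Particle filter, branching, stratification, time-uniform stability.

## 1. INTRODUCTION

Let the signal $\{X_n\}$ be a Markov chain on a complete, separable metric space $E$, with initial law $\pi_0$ and kernel $K$. It is observed through $Y_n=h(X_{n-1})+V_n$. Here $h:E\to\mathbb R^d$ is measurable, and the $V_n$ are i.i.d., independent of $X$, with a finite, strictly positive density $g$. Put

$$\alpha_n(x)=\frac{g(Y_n-h(x))}{g(Y_n)},\qquad L_n=\prod_{j=1}^n\alpha_j(X_{j-1}).$$

Under the reference probability $Q$ the observations are pure noise. The unnormalized filter $\sigma_n(f)=E^Q[L_nf(X_n)\mid Y_1,\dots,Y_n]$ yields both the filter and the Bayes factors.

Kouritzin (2017b) approximates $\sigma_n$ by a system of $\mathbb N_n$ particles, with $\mathbb N_0=N$, weights $\mathbb L_n^k$ and average weight $\mathbb A_n$. Since $\mathbb N_n$ is random, one needs to know that the system neither collapses nor explodes. Theorem 2 of that paper, in the form of its Corollary 1, says the following. For residual branching, bounded $h$ and continuous $g$, there are $\epsilon_n>0$ and $C_n>1$ such that, conditionally on the observations,

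$$Q^Y\Big(\frac1{C_n}\le\frac{\mathbb N_l}N,\ \mathbb L_l^k,\ \mathbb A_l\le C_n\quad\forall k\le\mathbb N_l,\ l\le n\Big)\ge1-2ne^{-\epsilon_nN}.\tag{1.1}$$

Our aim is to replace (1.1) by estimates that do not deteriorate with time.

**1.1. Background.** In the complete branching filter of Crisan, Del Moral and Lyons (1999) the population is a martingale, so it is free to drift. Kouritzin (2017b) supplied a restoring force by normalizing the average weight with $N$ rather than $\mathbb N_n$. Kouritzin (2017a) proved fixed-time limit theorems for the residual algorithm, and Kouritzin and MacKay (2019) applied the stratified algorithms to option pricing. We know of no time-uniform version of (1.1) for these filters. Branching outside a window is also an old device in neutron transport (Booth and Hendricks (1984)).

Time-uniform *error* bounds for filters with a fixed number of particles go back to Del Moral and Guionnet (2001); see Del Moral and Gerber (2026) for recent bounds along whole trajectories. Cox, Horton and Villemonais (2025) treat a random population that is confined to a prescribed range by additional selection and resampling. We add no such mechanism.

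Several of our tools are borrowed. Negative association was applied to resampling by Gerber, Chopin and Whiteley (2019). Chopin, Singh, Soto and Vihola (2022) study resampling with weakly informative observations in a different scaling. Our correctors follow the perturbed test function method of Papanicolaou, Stroock and Varadhan (1977). Diffusions restarted from the boundary were studied by Grigorescu and Kang (2002) and Ben-Ari and Pinsky (2009).

**1.2. Motivation.** Estimate (1.1) leaves three questions.

1. *Can the constants be freed from the horizon and the model?* Both test problems in Kouritzin (2017b) have unbounded $h$. Theorem 1 gives explicit constants depending only on the window, provided the window is bounded away from $0$ and $\infty$. Its proof is a short Chernoff argument.
2. *Is the exceptional event necessary?* Kouritzin (2017b) points to extinction as a way in which the algorithms can fail. Theorem 2 shows that the stratified algorithm with a fixed window never dies out and obeys deterministic bounds for all time.
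3. *What is the actual size of the population?* Kouritzin (2017b, Section 3.3) observed that windows with $\sqrt{ab}=1$ keep it nearly constant, and left this rule for future study. Theorem 3 determines the population for uniformly mixing signals and weak observations. It proves the rule, and a converse, in that regime.

**1.3. Notation.** The observation path is held fixed throughout. $Q^Y$ and $E^Y$ denote conditional probability and expectation given this path. The particle system has the same conditional law under the real-world probability, so all estimates hold there too. We write $\{z\}=z-\lfloor z\rfloor$, $y\vee z=\max(y,z)$, $y\wedge z=\min(y,z)$ and $\operatorname{osc}f=\sup f-\inf f$.

**1.4. Layout.** Section 2 recalls the algorithms, Section 3 states the results and Section 4 concludes. The three theorems are proved in Appendices A, B and C.

## 2. BRANCHING PARTICLE FILTERS

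**Initialize:** Draw $\mathbb X_0^1,\dots,\mathbb X_0^N$ independently from $\pi_0$. Set $\mathbb L_0^k=\mathbb A_0=1$.

**Repeat** for $n=0,1,\dots$ while $\mathbb N_n>0$:

1. *Weight:* $\widehat{\mathbb L}_{n+1}^k=\alpha_{n+1}(\mathbb X_n^k)\mathbb L_n^k$.
2. *Move:* draw $\widehat{\mathbb X}_{n+1}^k\sim K(\mathbb X_n^k,\cdot)$ independently.
3. *Average:* $\mathbb A_{n+1}=\frac1N\sum_{k=1}^{\mathbb N_n}\widehat{\mathbb L}_{n+1}^k$ and $\widehat w^k=\widehat{\mathbb L}_{n+1}^k/\mathbb A_{n+1}$.
4. *Keep* particle $k$, with its new position and weight, if $\widehat w^k\in(a_n,b_n)$.
5. *Branch* otherwise: replace it by $\lfloor\widehat w^k\rfloor+\rho^k$ particles at $\widehat{\mathbb X}_{n+1}^k$, each of weight $\mathbb A_{n+1}$. Here $\rho^k=1_{\mathbb U^k\le\{\widehat w^k\}}$ and $\mathbb U^k$ is uniform on $[0,1]$.

Let $\mathcal F_n$ be the history through the $n$th branching, and let $\widehat{\mathcal F}_{n+1}$ also include the next moves. The window $(a_n,b_n)$ may be any $\widehat{\mathcal F}_{n+1}$-measurable interval. After extinction the population remains empty.

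The *relative weights* and the *mass* are

$$w_n^k=\frac{\mathbb L_n^k}{\mathbb A_n},\qquad\mathbb M_n=\frac1N\sum_{k=1}^{\mathbb N_n}w_n^k.$$

Directly from the algorithm, when $\mathbb N_n>0$,

$$\sum_{k=1}^{\mathbb N_n}\widehat w^k=N,\qquad\mathbb M_n\inf\alpha_{n+1}\le\frac{\mathbb A_{n+1}}{\mathbb A_n}\le\mathbb M_n\sup\alpha_{n+1}.\tag{2.1}$$

**2.1. Residual Branching.** The $\mathbb U^k$ are independent.

**2.2. Combined Branching.** If $R$ particles branch, one uniform variable is drawn from each stratum $((j-1)/R,j/R)$, $j=1,\dots,R$. These are assigned to the branching particles by an independent uniform permutation. This is Steps 5–8 of Kouritzin (2017b, Section 3.2), with the strata indexed as in Kouritzin and MacKay (2019, Algorithm 2).

**2.3. Adaptive Windows.** Two further algorithms use combined branching with the window $(1/r_n,r_n)$.

- *Effective particle branching* takes $r_n$ to be a state-dependent convex combination of two constants $c^{eff}$ and $c^{noneff}$.
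- *Dynamic branching* takes $r_n=\exp(cd_n^{\,q})$. Here $c,q>0$, and $d_n$ is the empirical standard deviation of $\{\ln\widehat{\mathbb L}_{n+1}^k\}_{k\le\mathbb N_n}$.

## 3. STABILITY AND PARTICLE CONTROL

**3.1. Bounds Uniform in Time.** The average $\mathbb A_n$ estimates $\sigma_n(1)$, which may grow or decay exponentially. Uniform bounds must therefore concern the relative weights and the ratios $\mathbb A_n/\mathbb A_{n-1}$.

**Theorem 1.** *Consider residual or combined branching with $(a_n,b_n)\subset(a,b)$ for all $n$, where $0<a\le1\le b<\infty$. Then $a\le w_l^k\le b$ always, and the following hold for all $n,N\ge1$.*

*(i) For $0<\epsilon<1$, with $Q^Y$-probability at least $1-2ne^{-\epsilon^2N/3}$, every $1\le l\le n$ satisfies $|\mathbb M_l-1|<\epsilon$ and*

$$\frac{1-\epsilon}b<\frac{\mathbb N_l}N<\frac{1+\epsilon}a,\qquad(1-\epsilon)\inf\alpha_l\le\frac{\mathbb A_l}{\mathbb A_{l-1}}\le(1+\epsilon)\sup\alpha_l.$$

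*(ii) For $0<x\le N/b$,*

$$Q^Y\Big(\frac Nb-x<\mathbb N_l<\frac Na+x\quad\forall l\le n\Big)\ge1-n\big(a^x+e^{-(b-1)x}\big).$$

*(iii) $Q^Y(\mathbb N_n=0)\le ne^{-N}$.*

*Part (iii) and the bound on $\mathbb M_l$ in (i) hold for arbitrary windows.*

**Remark 1.** Theorem 1 contains (1.1), including the cases $a_n=0$ and $b_n=\infty$. Under the hypotheses of (1.1), $1/\lambda_l\le\alpha_l\le\lambda_l$ for finite constants $\lambda_l\geq1$ depending on $Y_l$. Put $\Pi=\prod_{l\le n}2\lambda_l$, and suppose that $|\mathbb M_l-1|<1/2$ for $l\le n$. By (2.1) and induction, all $\mathbb A_l$ and $\mathbb L_l^k$ with $l\le n$ lie in $[1/\Pi,\Pi]$. Hence $w_l^k\in[\Pi^{-2},\Pi^2]$, and (1.1) holds with $C_n=2\Pi^2$ and $\epsilon_n=1/12$.

When $a<1<b$, part (ii) says that the population overshoots $[N/b,N/a]$ by only $O(\ln n)$ particles in $n$ steps, as long as this quantity is below $N/b$. This interval cannot be narrowed.

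**Proposition 1.** *Fix the window $(a,b)$ with $0<a<1<b<\infty$, either branching scheme, and $\epsilon>0$. There are a finite-state model with Gaussian noise, a time $n$ and a nonempty open set of observation values on which $Q^Y(\mathbb N_n>(1/a-\epsilon)N)\to1$ as $N\to\infty$. The same is true with the event $\{\mathbb N_n<(1/b+\epsilon)N\}$.*

**3.2. Bounds with Probability One.** Stratification does more than reduce variance.

**Theorem 2.** *Consider combined branching, and let $0<a\le1\le b<\infty$.*

*(i) If $a_n\ge a$ for all $n$, then almost surely $\mathbb N_n<(2\vee a^{-1})N$ for all $n$.*

*(ii) Suppose $a_n=a$ and $1\le b_n\le b$ for all $n$. Put $\gamma=a/2$ if $a\le1/2$, and $\gamma=(1-a)^2$ otherwise. Then almost surely, for all $n$,*

$$\mathbb N_n>\frac{\gamma(N-1)}{2\vee b},\qquad\frac{\gamma(N-1)}{2N}<\mathbb M_n<1+(2\vee a^{-1}).$$

*In particular, the system never dies out.*

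**Remark 2.** The experiments of Kouritzin (2017b) use the windows $(1/r,r)$ with $r=2.25$ and $r=5$. For any $r\ge2$, combined branching satisfies

$$\frac{N-1}{2r^2}<\mathbb N_n<rN\quad\text{for all }n,\text{ almost surely,}$$

whatever the model and the data. The upper bound is asymptotically optimal by Proposition 1. We make no optimality claim for the lower bound. By (2.1), when $a<1$ and $N\ge2$, Theorem 2(ii) also gives (1.1) with probability one under the same hypotheses on $h$ and $g$.

For dynamic branching, and again in Section 3.3, we use the condition

$$\operatorname{osc}\ln\alpha_n\le\delta\quad\text{for all }n\geq1.\tag{O$_\delta$}$$

It holds for every observation path if $\ln g$ is Lipschitz, as for Cauchy noise, and the range of $h$ has diameter at most $\delta/\mathrm{Lip}(\ln g)$. For Gaussian noise it restricts the observation path.

**Corollary 1.** *Theorem 1 and Theorem 2(i) apply with $(a,b)=(1/r,r)$ in the following cases.*

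1. *Effective particle branching, with $r=1\vee c^{eff}\vee c^{noneff}$.*
2. *Dynamic branching under (O$_\delta$), for any finite $\delta>0$, if $q<1$ or if $q=1$ and $c<1$. Here $r=\exp(cd_*^{\,q})$, where $d_*$ is the positive solution of $d=cd^q+\delta/2$.*

*Proof.* The first case is immediate. In the second, $d_0\le\delta/2$. After step $n$ all log-weights lie within $\ln r_n$ of $\ln\mathbb A_{n+1}$, so their standard deviation is at most $cd_n^{\,q}$. Minkowski's inequality gives $d_{n+1}\le cd_n^{\,q}+\delta/2$. By induction, $d_n\le d_*$. ∎

The values $q=1$, $c=0.6$ selected in Kouritzin (2017b) fall under this corollary.

**3.3. The Population and the Geometric Centre.** Fix a window with $0<a<1<b<\infty$, and assume the mixing condition

$$K(x,\cdot)\ge\kappa K(x',\cdot)\quad\text{for all }x,x'\in E,\text{ for some }\kappa\in(0,1].\tag{K}$$

Let $Z$ be a Brownian motion with unit variance and drift $1/2$, started at $0$ and returned to $0$ whenever it leaves $(\ln a,\ln b)$. For $f\in C[a,b]$, set

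$$\Lambda_f(t)=E\big[e^{-Z_t}f(e^{Z_t})\big],\qquad\Lambda(t)=E\big[e^{-Z_t}\big].$$

Time will be measured by the information accumulated,

$$t_n=\operatorname{Var}^Y(\ln L_n),$$

where the variance is taken over the signal, with its prior law and the observations frozen. Under (K) and (O$_\delta$), Appendix C shows that

$$t_n\ge\frac\kappa4\sum_{j=1}^n\operatorname{Var}^Y\big(\ln\alpha_j(X_{j-1})\big).\tag{3.1}$$

**Theorem 3.** *Consider residual or combined branching with a fixed window $0<a<1<b<\infty$, and assume (K). Let $f\in C[a,b]$ and $\epsilon>0$. There are $\delta_0,c>0$, depending only on $a,b,\kappa,f,\epsilon$, such that whenever (O$_\delta$) holds with $\delta\le\delta_0$,*

$$\sup_{n\ge0}Q^Y\Big(\mathbb N_n>0,\ \Big|\frac1N\sum_{k=1}^{\mathbb N_n}f(w_n^k)-\Lambda_f(t_n)\Big|>\epsilon\Big)\le10e^{-cN}\quad\text{for all }N\ge1.$$

The choice $f=1$ gives $\mathbb N_n\approx N\Lambda(t_n)$. The rate $c$ does not degenerate as $\delta\to0$.

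**Proposition 2.** *The function $\Lambda$ is continuous, $\Lambda(0)=1$, and*

$$\Lambda(\infty):=\lim_{t\to\infty}\Lambda(t)=\frac{(b-1)\ln(1/a)-(1-a)\ln b}{b(1-a)\ln b-a(b-1)\ln(1/a)}.\tag{3.2}$$

*For every $t\in(0,\infty]$, the number $\Lambda(t)-1$ is positive, zero or negative according as $ab<1$, $ab=1$ or $ab>1$.*

For example, the window $(1/4,2)$ has $\Lambda(\infty)=5/4$.

**Corollary 2.** *Consider the setting of Theorem 3.*

*(i) If $ab=1$, then for each $\epsilon>0$ there are $\delta_0,c>0$, depending only on $a,b,\kappa,\epsilon$, such that under (O$_{\delta_0}$),*

$$Q^Y\Big(\max_{l\le n}\Big|\frac{\mathbb N_l}N-1\Big|>\epsilon\Big)\le11ne^{-cN}\quad\text{for all }n,N\geq1.$$

*(ii) If $ab\ne1$, there are $\epsilon_0,\delta_0,c>0$, depending only on $a,b,\kappa$, such that under (O$_{\delta_0}$) we have $Q^Y(|\mathbb N_n/N-1|\le\epsilon_0)\le10e^{-cN}$ whenever $t_n\ge1$.*

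*Proof.* For (i), sum Theorem 3 over $1\le l\le n$, take $c\le1$ and add Theorem 1(iii). For (ii), apply Theorem 3 with $f=1$ and $\epsilon=\epsilon_0=\frac13(1\wedge\inf_{t\ge1}|\Lambda(t)-1|)$, which is positive by Proposition 2. ∎

**Remark 3.** Proposition 1 shows that the geometric-centre rule cannot hold for all models. Theorem 3 does not cover the two test problems of Kouritzin (2017b), although Theorems 1 and 2 do.

## 4. CONCLUSIONS

1. Windows bounded away from $0$ and $\infty$ keep the population and the relative weights under control for a time exponential in $N$, with constants that do not depend on the model.
2. With a fixed window of this kind, combined branching never dies out and has a deterministic memory requirement.
3. For uniformly mixing signals and weak observations, $ab=1$ is exactly the condition that preserves the limiting population.
4. We have not obtained explicit values for $\delta_0$ and $c$ in Theorem 3, nor treated dynamic branching outside the range of Corollary 1.

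## 5. APPENDIX A: PROOFS OF THEOREM 1 AND PROPOSITION 1

We use the following facts about negative association (NA) from Joag-Dev and Proschan (1983).

- Independent variables are NA, as is a uniform random permutation of a list of numbers.
- A union of independent NA families is NA.
- Functions of disjoint subfamilies of an NA family, all nondecreasing or all nonincreasing, are NA. If they are also nonnegative, the expectation of their product is at most the product of their expectations.

**Lemma 1.** *Given $\widehat{\mathcal F}_{n+1}$, the $\rho^k$ of the branching particles are NA in both schemes. For real $\widehat{\mathcal F}_{n+1}$-measurable $\theta_k$,*

$$E^Y\Big[\exp\sum_k\theta_k(\rho^k-\{\widehat w^k\})\,\Big|\,\widehat{\mathcal F}_{n+1}\Big]\le\exp\Big(\frac14\sum_k\theta_k^2\Big).\tag{5.1}$$

*Proof.* The residual $\rho^k$ are independent. In the combined scheme, $\mathbb U^k=(p(k)-1+\xi_k)/R$, where $p$ is a uniform permutation and the $\xi_k$ are i.i.d. uniform and independent of $p$. Since $\rho^k$ is a nonincreasing function of $(p(k),\xi_k)$, the $\rho^k$ are NA.

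For (5.1), separate the positive and the negative $\theta_k$ by Cauchy–Schwarz. In each factor use NA and Hoeffding's bound $Ee^{\theta(\rho-E\rho)}\le e^{\theta^2/8}$. ∎

*Proof of Theorem 1.* Each $w_l^k$ equals $1$ or lies in the window, so $a\le w_l^k\le b$.

Work on $\{\mathbb N_n>0\}$, condition on $\widehat{\mathcal F}_{n+1}$ and let $\theta\in\mathbb R$. Since $\theta\le e^\theta-1$, a branching particle satisfies

$$\ln E\,e^{\theta(\lfloor\widehat w\rfloor+\rho)}\le\theta\lfloor\widehat w\rfloor+(e^\theta-1)\{\widehat w\}\le(e^\theta-1)\widehat w.$$

A kept particle contributes $\theta\widehat w\le(e^\theta-1)\widehat w$ to $\theta N\mathbb M_{n+1}$. It contributes $\theta\le\widehat w\max(\theta/a,\theta/b)$ to $\theta\mathbb N_{n+1}$. By NA and $\sum_k\widehat w^k=N$,

$$E^Y\big[e^{\theta N\mathbb M_{n+1}}\mid\widehat{\mathcal F}_{n+1}\big]\le\exp\big(N(e^\theta-1)\big),\tag{5.2}$$

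$$E^Y\big[e^{\theta\mathbb N_{n+1}}\mid\widehat{\mathcal F}_{n+1}\big]\le\exp\big(N\max\{\theta/a,\ \theta/b,\ e^\theta-1\}\big).\tag{5.3}$$

The bound (5.2) uses nothing about the window. Its right side is the Poisson transform, so Chernoff's bound gives, for $0<\epsilon<1$,

$$Q^Y(\mathbb N_n>0,\ |\mathbb M_{n+1}-1|\ge\epsilon)\le2e^{-\epsilon^2N/3}.\tag{5.4}$$

The system is alive one step before the first time that $|\mathbb M_l-1|\ge\epsilon$. Summing (5.4) therefore proves the mass bound in (i). The other bounds in (i) follow from $a\mathbb N_l\le N\mathbb M_l\le b\mathbb N_l$ and (2.1). Letting $\theta\to-\infty$ in (5.2) and summing over time gives (iii).

For $\theta=\ln(1/a)$, the maximum in (5.3) is $\theta/a$, because $1-a\le\ln(1/a)$. For $\theta=1-b$ it is $\theta/b$, because $e^{1-b}\le1/b$. Markov's inequality thus bounds the conditional probabilities of $\mathbb N_{n+1}\ge N/a+x$ and $\mathbb N_{n+1}\le N/b-x$ by $a^x$ and $e^{-(b-1)x}$ respectively. Summing over the first exit time gives (ii). ∎

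*Proof of Proposition 1.* Take a constant signal on $\{0,\dots,m\}$. Let $h(i)$ be the $i$th basis vector of $\mathbb R^{m+1}$ and let $g$ be standard normal. Then $\alpha_n(i)=\exp(Y_n(i)-1/2)$, so every positive likelihood vector can be produced by an observation.

Particles in the same state share a weight. Suppose that the number in state $i$, divided by $N$, converges in probability to $y_i>0$, and that their weights converge. The next observation can prescribe any positive limiting values $\widehat w_i$ with $\sum_iy_i\widehat w_i=1$. By NA, offspring counts have conditional variance $O(N)$. So, if no $\widehat w_i$ equals $a$ or $b$, the new limit is $y_i$ when $\widehat w_i\in(a,b)$ and $y_i\widehat w_i$ otherwise. These limits are locally continuous in the observations. It therefore suffices to exhibit one suitable prescription.

For the lower edge take $m=1$, $b'\in(1,b)$, $y_0=(1-\eta)/b'$ and $\widehat w_0=b'$. For small $\eta$ we have $\widehat w_1=\eta/(1-y_0)<a$. The new total is $(1-\eta)/b'+\eta$, which can be made arbitrarily close to $1/b$.

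For the upper edge take $a'\in(a,1)$, and give each of the states $1,\dots,m$ initial probability $\eta$. At step $i$, give weight $a'$ to every state other than $i$, and the remaining mass to state $i$. As long as state $i$ branches at step $i$, the totals satisfy

$$x_0=1,\qquad x_i=1+(1-a')(x_{i-1}-\eta).$$

Inductively $1-a'x_{i-1}\ge(1-a')^i$. State $i$ therefore has weight at least $(1-a')^m/\eta$, and does branch when $\eta$ is small. As $\eta\to0$, we get $x_m\to(1-(1-a')^{m+1})/a'$, which can be made arbitrarily close to $1/a$. ∎

## 6. APPENDIX B: PROOF OF THEOREM 2

Consider one step with $\mathbb N_n>0$. Let $H$ particles be kept and let $R$ particles branch. With sums over the branching particles, put

$$F=\sum\lfloor\widehat w^k\rfloor,\qquad\Sigma=\sum\{\widehat w^k\},\qquad S=\sum\rho^k,$$

so that $\mathbb N_{n+1}=H+F+S$. Almost surely each uniform variable lies in the interior of its stratum.

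**(i)** Let $\bar a=a\wedge\frac12$, and let $\bar N$ be the largest integer strictly below $N/\bar a$. Then $N\le\bar N$ and $N\le\bar a(\bar N+1)$. We show that $\mathbb N_n\le\bar N$ implies $\mathbb N_{n+1}\le\bar N$.

Put $J=\bar N-H$, so $R\le J$. Kept particles have $\widehat w^k>\bar a$, and hence

$$F+\Sigma\le N-\bar aH\le\bar a(J+1)\le\frac{J+1}2.\tag{6.1}$$

The particles with $\rho^k=1$ use distinct strata. The one with the $i$th lowest stratum has $\{\widehat w^k\}\ge\mathbb U^k>(i-1)/R$. Therefore

$$\Sigma>\frac{S(S-1)}{2R}\quad\text{if }S\ge1.\tag{6.2}$$

Suppose that $\mathbb N_{n+1}>\bar N$, that is, $F+S\ge J+1$. Since $S\le R\le J$, we have $F\ge1$, and so $J\ge R\ge1$. By (6.1), $S\ge J+1-F\ge1$. Now (6.2) gives

$$\Sigma>\frac{(J+1-F)(J-F)}{2J}=\frac{J+1}2-F+\frac{F(F-1)}{2J}\ge\frac{J+1}2-F.$$

This contradicts (6.1).

**(ii)** The claims hold at time $0$. Assume $\mathbb N_n>0$, and let $D$ be the sum of the $\widehat w^k$ over the particles that leave no offspring. Such a particle has $\widehat w^k<1\le b_n$ and lies outside the window, so $\widehat w^k\le a$. If it uses stratum $j$, then also $\widehat w^k<\mathbb U^k<j/R$. The trapezoidal rule underestimates the integral of the concave function $u\mapsto a\wedge u$, so

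$$D\le\sum_{j=1}^R\Big(a\wedge\frac jR\Big)\le R\Big(a-\frac{a^2}2\Big)+\frac a2.$$

We bound $R$ by part (i).

- If $a\le1/2$, then $R<N/a$, and so $N-D>a(N-1)/2$.
- If $1/2<a<1$, then $R\le2N-1$, and so $N-D\ge(1-a)^2N+a(1-a)/2$.
- If $a=1$, then $R\le2N-1$. The strict inequalities $\widehat w^k<j/R$ give $D<(R+1)/2\le N$.

In every case $N-D>\gamma(N-1)\geq0$. The quantity $N-D$ is the total of $\widehat w^k$ over the particles that are kept or have offspring.

A kept particle contributes $1>\widehat w^k/b$ to $\mathbb N_{n+1}$, and $\widehat w^k$ to $N\mathbb M_{n+1}$. A branching particle with offspring contributes at least $1\vee\lfloor\widehat w^k\rfloor>\widehat w^k/2$ to both. Thus

$$\mathbb N_{n+1}\ge\frac{N-D}{2\vee b},\qquad N\mathbb M_{n+1}\ge\frac{N-D}2.$$

This proves the lower bounds and continues the induction. Finally, $N\mathbb M_{n+1}\le N+\mathbb N_n$, and part (i) gives the upper bound. ∎

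## 7. APPENDIX C: PROOFS OF PROPOSITION 2 AND THEOREM 3

The branching rule is discontinuous at the edges of the window. We handle this with test functions that lose a fixed amount, on average, at each branching. That loss absorbs all the branching noise, however many steps are involved.

Write $z_-=\ln a$, $z_+=\ln b$, $I=(z_-,z_+)$, $\varphi(z)=e^{-z}f(e^z)$ and

$$\mathcal L=\tfrac12\partial_z^2+\tfrac12\partial_z-\partial_t.$$

**7.1. The Restarted Motion.** Let $W_t=z+B_t+t/2$, with $B$ a standard Brownian motion, and let $\varsigma$ be its exit time from $I$. Put $u(t,z)=E_z\varphi(Z_t)$ for $z\in I$, and $u(t,z_\pm)=\Lambda_f(t)$. By the strong Markov property,

$$u(t,z)=E_z[\varphi(W_t);\,t<\varsigma]+E_z[\Lambda_f(t-\varsigma);\,\varsigma\le t].\tag{7.1}$$

The time $\varsigma$ has a density and an exponential tail, uniformly in $z$. In particular $Z$ is almost surely continuous at each fixed time, so $\Lambda_f$ is continuous.

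Thus (7.1) is the standard probabilistic solution of $\mathcal Lu=0$ with initial data $\varphi$ and lateral data $\Lambda_f$. It is bounded and smooth in $(0,\infty)\times I$. It is continuous on $[0,\infty)\times\bar I$, except possibly at the two corners $(0,z_\pm)$.

At $z=0$, (7.1) is a renewal equation whose forcing term is continuous and decays exponentially. The key renewal theorem (Feller (1971, Chapter XI)) and (7.1) give

$$\lim_{t\to\infty}u(t,z)=\Lambda_f(\infty)=\frac{E_0\int_0^\varsigma\varphi(W_s)\,ds}{E_0\varsigma},\quad\text{uniformly in }z\in\bar I.\tag{7.2}$$

*Proof of Proposition 2.* Since $e^{-W}$ is a martingale, $W$ started at $0$ exits at $z_+$ with probability $b(1-a)/(b-a)$. We have $\mathcal Lz=1/2$ and $\mathcal L(ze^{-z})=-e^{-z}/2$. Dynkin's formula gives

$$E_0\varsigma=2\,\frac{b(1-a)\ln b+a(b-1)\ln a}{b-a},\qquad E_0\int_0^\varsigma e^{-W_s}ds=-2\,\frac{(1-a)\ln b+(b-1)\ln a}{b-a}.$$

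This proves (3.2).

The function $\Lambda-1$ solves the renewal equation with forcing term $k(t)=E_0[e^{-W_t}-1;\,t<\varsigma]$. By the Cameron–Martin formula,

$$k(t)=-2e^{-t/8}E\big[\sinh(B_t/2);\ B_{[0,t]}\subset I\big].$$

Let $t'$ be the last zero of $B$ before $t$, and let $B^*=\max_{[t',t]}|B|$. Changing the sign of $B$ on $[t',t]$ preserves its law on $[0,t]$. Hence

$$k(t)=e^{-t/8}E\Big[\sinh(|B_t|/2)\big(1_{B^*<|z_-|}-1_{B^*<z_+}\big);\ B_{[0,t']}\subset I\Big].$$

For $t>0$ this has the sign of $|z_-|-z_+=-\ln(ab)$. The function $\Lambda-1$ is the convolution of $k$ with the renewal measure, and $\Lambda(\infty)-1=\int_0^\infty k(t)\,dt/E_0\varsigma$. Both therefore have that sign. ∎

**7.2. Barriers.** Given $\epsilon>0$, use (7.2) to fix $T\ge2$ such that

$$|u(t,z)-\Lambda_f(\infty)|\le\epsilon\quad\text{for }t\ge T-1,\ z\in\bar I.\tag{7.3}$$

Let $\mathcal R_\eta=[0,T+1]\times[z_--2\eta,z_++2\eta]$. Call $U$ an *$\eta$-barrier* if it is smooth near $\mathcal R_\eta$, satisfies $\mathcal LU\le0$ on $\mathcal R_\eta$, and

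$$U(t,z)>U(t,z')\quad\text{whenever }0\le t\le T+1,\ |z'|\le2\eta,\ \min_\pm|z-z_\pm|\le2\eta.\tag{7.4}$$

Put $z_*=|z_-|\wedge z_+$. The nonnegative function

$$\phi(t,z)=z^2+(2+z_+)t$$

is an $\eta$-barrier whenever $4\eta<z_*\wedge1$. So are $\pm1+\omega\phi$, for every $\omega>0$.

**Lemma 2.** *There are $\eta\in(0,(z_*\wedge1)/4)$ and an $\eta$-barrier $U$ such that, on $\mathcal R_\eta$:*

*(a) $e^zU(0,z)\ge f(w)$ if $w\in[a,b]$ and $|z-\ln w|\le2\eta$;*

*(b) $U(t,z)\le\Lambda_f(t)+\epsilon$ if $|z|\le2\eta$;*

*(c) $U(t,z)\le\Lambda_f(\infty)+2\epsilon$ if $t\ge T-1$.*

*Proof.* By compactness, it suffices to find $U$, smooth with $\mathcal LU\le0$ near $\mathcal R_0$, that satisfies (7.4) and (a)–(c) strictly for $\eta=0$.

*Smoothing.* The function $v=e^{z/2+t/8}u$ solves $v_t=\frac12v_{zz}$. Hence, for $1/2\le\lambda<1$,

$$u_\lambda(t,z)=e^{-z/2-t/8}\,v(\lambda^2t+1-\lambda,\ \lambda z)$$

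is a smooth solution of $\mathcal Lu_\lambda=0$ near $\mathcal R_0$. The functions $u_\lambda$ and $\varphi$ are bounded in modulus on $\mathcal R_0$ by one constant $H_0$. As $\lambda\uparrow1$, $u_\lambda\to u$ uniformly on $\mathcal R_0$ outside any neighbourhood of the corners $(0,z_\pm)$.

*The corners.* For $0<\varrho\le1$ put

$$\Gamma_\varrho(t,z)=\sum_\pm\frac1{\sqrt{t+\varrho}}\exp\Big(-\frac{(z-z_\pm+t/2)^2}{2(t+\varrho)}\Big).$$

Then $\mathcal L\Gamma_\varrho=0$, $\Gamma_\varrho\ge0$ and $\Gamma_\varrho(0,z_\pm)\ge\varrho^{-1/2}$. There is also $H_1$, independent of $\varrho$, such that $\Gamma_\varrho\le H_1$ on the set $\mathcal S=\{(t,z)\in\mathcal R_0:z=0\text{ or }t\ge1\}$. Indeed, when $z=0$ and $t\le z_*$ we have $|t/2-z_\pm|\ge z_*/2$. At the other points of $\mathcal S$, the time $t$ is bounded below.

*The barrier.* With $H_2=(H_1+1)/z_*^2$, define

$$U=u_\lambda+\omega(1+\Gamma_\varrho+H_2\phi).$$

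Choose the parameters in this order:

1. $\omega>0$ such that $\omega(1+H_1+H_2\max_{\mathcal R_0}\phi)<\epsilon/2$;
2. $\varrho$ such that $\omega\Gamma_\varrho>2H_0$ on a neighbourhood $O$ of the corners that is disjoint from $\mathcal S$;
3. $\lambda$ such that $|u_\lambda-u|<(\omega\wedge\epsilon)/2$ on $\mathcal R_0\setminus O$.

We have

$$U(t,z_\pm)-U(t,0)\ge u_\lambda(t,z_\pm)-u_\lambda(t,0)+\omega\Gamma_\varrho(t,z_\pm)+\omega,$$

$$U(0,z)-\varphi(z)\ge u_\lambda(0,z)-\varphi(z)+\omega\Gamma_\varrho(0,z)+\omega.$$

On $O$ the right sides are positive by the choice of $\varrho$. Off $O$ they are positive because $u(t,z_\pm)=u(t,0)$ and $u(0,\cdot)=\varphi$. This gives (7.4) and (a). Finally $U<u+\epsilon$ on $\mathcal S$, which with (7.3) gives (b) and (c). ∎

We fix this $\eta$ from now on.

**7.3. Corrected Coordinates.** Fix the final time $n$. In this subsection, $C$ and the $O(\cdot)$ terms depend only on $\kappa$. Let $\mu_j=\pi_0K^j$. Set $\chi_n=\tau_n=0$ and, for $j<n$,

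$$\ell_j=\ln\alpha_{j+1}-\mu_j(\ln\alpha_{j+1}),\qquad\chi_j=\ell_j+K\chi_{j+1},$$

$$s_j=K(\chi_{j+1}^2)-(K\chi_{j+1})^2,\qquad\tau_j=s_j+K\tau_{j+1}.$$

Write $v_j=\mu_j(s_j)$ and $\bar\tau_j=\mu_j(\tau_j)=\sum_{i=j}^{n-1}v_i$.

Condition (K) implies that $\operatorname{osc}KG\le(1-\kappa)\operatorname{osc}G$ for bounded $G$. Since $\mu_j(\chi_j)=0$, it follows that

$$|\chi_j|\le\operatorname{osc}\chi_j\le\delta/\kappa,\qquad s_j\le\delta^2/\kappa^2.$$

Also $s_j(x)=\min_yK((\chi_{j+1}-y)^2)(x)$. So (K) gives $s_j(x)\le s_j(x')/\kappa$ for all $x,x'$, and thus $\sup s_j\le v_j/\kappa$. Consequently,

$$\operatorname{osc}\tau_j\le v_j/\kappa+(1-\kappa)\operatorname{osc}\tau_{j+1}.$$

With $e_j=v_j+\operatorname{osc}\tau_{j+1}$, we obtain for every $m\le n$

$$\operatorname{osc}\tau_j\le C\delta^2,\qquad e_j\le C\delta^2,\qquad\sum_{j=m}^{n-1}e_j\le C\bar\tau_m.\tag{7.5}$$

The martingale decomposition

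$$\sum_{j<n}\ell_j(X_j)=\chi_0(X_0)+\sum_{j<n}\big(\chi_{j+1}(X_{j+1})-K\chi_{j+1}(X_j)\big)$$

shows that

$$t_n=\mu_0(\chi_0^2)+\bar\tau_0=\bar\tau_0+O(\delta^2).\tag{7.6}$$

We can now check (3.1). Since $K(x,\cdot)\ge\kappa\mu_{j+1}$, we have $v_j\ge\kappa\mu_{j+1}(\chi_{j+1}^2)$, and so $\sum_j\mu_j(\chi_j^2)\le t_n/\kappa$. It remains to sum $\mu_j(\ell_j^2)\le2\mu_j(\chi_j^2)+2\mu_{j+1}(\chi_{j+1}^2)$.

*The starting time.* If $\bar\tau_0<T$, let $m=0$. Otherwise let $m$ be the largest index with $\bar\tau_m\ge T$. In both cases $\bar\tau_m\le T+C\delta^2$. For small $\delta$, therefore, $0\le\tau_j\le T+1$ for all $m\le j\le n$.

*The coordinates.* Work on $\{\mathbb N_m>0\}$. For $m\le j\le n$, put

$$\bar{\mathbb A}_j=\mathbb A_m\exp\sum_{i=m}^{j-1}\Big(\mu_i(\ln\alpha_{i+1})+\frac{v_i}2\Big),\qquad\psi_j=\chi_j+\frac{\tau_j-\bar\tau_j}2=O(\delta).$$

A particle at time $j$ with position $x$ and weight $\mathbb L$ receives the coordinates

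$$\tau=\tau_j(x),\qquad z=\ln(\mathbb L/\bar{\mathbb A}_j)+\psi_j(x).$$

We use hats for coordinates before branching.

Suppose a particle is reweighted and moves from $x$ to $x'$ between times $j$ and $j+1$. Put $\xi=\chi_{j+1}(x')-K\chi_{j+1}(x)$. The definitions give $\Delta z=\xi+\Delta\tau/2$ and, conditionally on $\mathcal F_j$,

$$E\xi=0,\qquad E\xi^2=-E\Delta\tau=s_j(x)\le Ce_j,\qquad|\xi|\le C\delta,\qquad|\Delta\tau|\le Ce_j.\tag{7.7}$$

*The stopping time.* For a function $U$, define

$$S_j(U)=\frac1N\sum_{k=1}^{\mathbb N_j}e^{z_j^k}U(\tau_j^k,z_j^k),\qquad G_j=S_j(1).$$

Let $\nu$ be the first $j\in[m,n)$ with $|\ln G_j|>\eta$, and let $\nu=n$ if there is none. Extinction gives $G_j=0$, so it also stops the system.

For $m\le j<\nu$, the relations $\Delta z=O(\delta)$ and $\psi_{j+1}=O(\delta)$ give

$$\mathbb A_{j+1}/\bar{\mathbb A}_{j+1}=G_je^{O(\delta)}.$$

Also $\mathbb A_m=\bar{\mathbb A}_m$. Hence at all times $m\le j\le\nu$, before and after branching, each coordinate $z$ differs from the logarithm of the particle's relative weight by at most $\eta+C\delta$.

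After branching, the logarithm of a relative weight lies in $I$, and the next move changes $z$ by only $O(\delta)$. So, for $\delta$ small in terms of $\eta$ and $\kappa$, the following hold up to time $\nu$.

- (P1) All coordinates $(\tau,z)$ and $(\widehat\tau,\widehat z)$ lie in $\mathcal R_\eta$, and $|z_j^k-\ln w_j^k|\le2\eta$.
- (P2) A branching particle has $\widehat z$ within $2\eta$ of $z_-$ or $z_+$. Its offspring have coordinates $(\widehat\tau,z')$, where $z'=\widehat z-\ln\widehat w$ and $|z'|\le2\eta$.
- (P3) For $j<\nu$, $\mathbb N_j\le e^{3\eta}N/a$, because $G_j\le e^\eta$ and $e^{z_j^k}\ge ae^{-2\eta}$.

**7.4. A Maximal Inequality.**

**Lemma 3.** *Let $U$ be an $\eta$-barrier and let $\omega>0$. There are $\delta_1,c_1>0$, depending only on $U,\omega,\eta,T,a,b,\kappa$, such that for $\delta\le\delta_1$, on $\{\mathbb N_m>0\}$,*

$$Q^Y\Big(\max_{m\le j\le\nu}S_j(U)-S_m(U)\ge\omega\,\Big|\,\mathcal F_m\Big)\le e^{-c_1N}.$$

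*Proof.* Constants may now depend on $U,\eta,T,a,b,\kappa$. Let $F=e^zU$, and consider a step from $j$ to $j+1$ with $j<\nu$.

*The move.* By (P1), Taylor's formula and (7.7), the change in $F$ for one particle satisfies

$$\begin{aligned}E[\Delta F\mid\mathcal F_j]&=s_j(x)\Big(\tfrac12F_{zz}-\tfrac12F_z-F_t\Big)+O\Big(E\big[|\Delta\tau|^2+|\Delta\tau||\xi|+|\xi|^3\mid\mathcal F_j\big]\Big)\\&=s_j(x)e^z\mathcal LU+O(\delta e_j)\ \le\ C\delta e_j.\end{aligned}$$

Moreover, $E[(\Delta F)^2\mid\mathcal F_j]\le Ce_j$, and $|\Delta F|\le C\delta\le1$ for small $\delta$. For $0<\theta\le1$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives

$$E[e^{\theta\Delta F}\mid\mathcal F_j]\le\exp\big(C\theta(\delta+\theta)e_j\big).$$

The particles move independently. By (P3), the total change in $NS(U)$ during the move has conditional exponential moment at most $\exp(C\theta(\delta+\theta)Ne_j)$.

*The branching.* Kept particles cause no further change. A branching particle has $\widehat w+\rho-\{\widehat w\}$ offspring, and $\widehat we^{z'}=e^{\widehat z}$. It therefore changes $NS(U)$ by

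$$e^{\widehat z}\big(U(\widehat\tau,z')-U(\widehat\tau,\widehat z)\big)+(\rho-\{\widehat w\})\,e^{z'}U(\widehat\tau,z').$$

By (P2), (7.4) and compactness, the first term is at most $-c_0$ for a constant $c_0>0$. The coefficient in the second term is bounded. If $R$ particles branch, (5.1) bounds the exponential moment of the total change, given $\widehat{\mathcal F}_{j+1}$, by

$$\exp\big(R(-c_0\theta+C\theta^2)\big).$$

This is at most $1$ when $\theta\le c_0/C$, whatever the value of $R$.

For such $\theta$, the process

$$\exp\Big(\theta N\big(S_{j\wedge\nu}(U)-S_m(U)\big)-C\theta(\delta+\theta)N\sum_{i=m}^{(j\wedge\nu)-1}e_i\Big),\qquad m\le j\le n,$$

is a nonnegative supermartingale starting at $1$. By (7.5), $\sum_{i\ge m}e_i\le C$. The maximal inequality bounds the probability in the lemma by

$$\exp\big(-\theta N(\omega-C(\delta+\theta))\big).$$

Choose $\theta$ and $\delta_1$ so that $C(\delta_1+\theta)\le\omega/2$. ∎

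**7.5. Completion of the Proof of Theorem 3.** Take $U$ from Lemma 2, and let $\Phi=\max_{\mathcal R_\eta}\phi$. Choose $0<\omega\le\epsilon\wedge\frac12$ so small that

$$(3+2\Phi)\omega\le1-e^{-\eta},\qquad2\omega\big(\sup|\varphi|+3\epsilon\big)\le\epsilon.$$

Apply Lemma 3 with this $\omega$ to the three barriers $U$, $1+\omega\phi$ and $-1+\omega\phi$. Apply (5.4) to $\mathbb M_m$, noting that $\mathbb M_0=1$. On $\{\mathbb N_m>0\}$, outside an event of probability at most $5e^{-cN}$, we then have $|\mathbb M_m-1|<\omega$ and

$$S_j(U')\le S_m(U')+\omega\quad\text{for }m\le j\le\nu\text{ and each of the three barriers }U'.\tag{7.8}$$

We argue on this good event.

*The system is not stopped early.* Since $G_m=\mathbb M_me^{O(\delta)}$, we have $|G_m-1|\le2\omega$ for small $\delta$. As $0\le\phi\le\Phi$, (7.8) gives

$$\pm G_j\le S_j(\pm1+\omega\phi)\le\pm G_m+\omega\Phi G_m+\omega.$$

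Hence $|G_j-1|\le(3+2\Phi)\omega$, and so $|\ln G_j|\le\eta$, for all $m\le j\le\nu$. This forces $\nu=n$.

*The upper bound.* Since $\tau_n=0$, property (P1), Lemma 2(a) and (7.8) give

$$\frac1N\sum_kf(w_n^k)\le S_n(U)\le S_m(U)+\epsilon.\tag{7.9}$$

We claim that, for small $\delta$, every particle at time $m$ satisfies $U(\tau_m^k,z_m^k)\le\Lambda_f(t_n)+3\epsilon$.

- If $\bar\tau_0<T$, then $m=0$ and $z_0^k=O(\delta)$. By (7.5) and (7.6), $\tau_0^k=t_n+O(\delta^2)$. The claim follows from Lemma 2(b) and the uniform continuity of $\Lambda_f$.
- If $\bar\tau_0\ge T$, then $\tau_m^k\ge T-1$ and $t_n\ge T$. The claim follows from Lemma 2(c) and (7.3).

Since $|\Lambda_f|\le\sup|\varphi|$, it follows that

$$S_m(U)\le G_m\big(\Lambda_f(t_n)+3\epsilon\big)\le\Lambda_f(t_n)+4\epsilon.$$

We now use (7.9) and the inclusion $\{\mathbb N_n>0\}\subset\{\mathbb N_m>0\}$ to conclude that

$$Q^Y\Big(\mathbb N_n>0,\ \frac1N\sum_kf(w_n^k)>\Lambda_f(t_n)+5\epsilon\Big)\le5e^{-cN}.$$

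The constants were chosen in the order $T$, then $(U,\eta)$, then $\omega$, then $(\delta_0,c)$. Each depends only on $a,b,\kappa,f,\epsilon$. Applying the same bound to $-f$ and replacing $\epsilon$ by $\epsilon/5$ proves the theorem. ∎

## REFERENCES

I. Ben-Ari and R. G. Pinsky (2009). Ergodic behavior of diffusions with random jumps from the boundary. *Stochastic Process. Appl.* **119**, 864–881.

T. E. Booth and J. S. Hendricks (1984). Importance estimation in forward Monte Carlo calculations. *Nuclear Technology/Fusion* **5**, 90–100.

N. Chopin, S. S. Singh, T. Soto and M. Vihola (2022). On resampling schemes for particle filters with weakly informative observations. *Ann. Statist.* **50**, 3197–3222.

A. M. G. Cox, E. Horton and D. Villemonais (2025). Linear and uniform in time bound for the binary branching model with Moran type interactions. arXiv:2501.18208.

D. Crisan, P. Del Moral and T. Lyons (1999). Discrete filtering using branching and interacting particle systems. *Markov Process. Related Fields* **5**.

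P. Del Moral and M. Gerber (2026). A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587.

P. Del Moral and A. Guionnet (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* **37**, 155–194.

W. Feller (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

M. Gerber, N. Chopin and N. Whiteley (2019). Negative association, ordering and convergence of resampling methods. *Ann. Statist.* **47**, 2236–2260.

I. Grigorescu and M. Kang (2002). Brownian motion on the figure eight. *J. Theoret. Probab.* **15**, 817–844.

K. Joag-Dev and F. Proschan (1983). Negative association of random variables with applications. *Ann. Statist.* **11**, 286–295.

M. A. Kouritzin (2017a). Convergence rates for residual branching particle filters. *J. Math. Anal. Appl.* **449**, 1053–1093.

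M. A. Kouritzin (2017b). Residual and stratified branching particle filters. *Comput. Statist. Data Anal.* **111**, 145–165.

M. A. Kouritzin and A. MacKay (2019). Branching particle pricers with Heston examples. arXiv:1907.00219.

G. C. Papanicolaou, D. W. Stroock and S. R. S. Varadhan (1977). Martingale approach to some limit theorems. In *Papers from the Duke Turbulence Conference*, Duke University, Durham.
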